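\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\EP}{\mathrm{EP}_{\mathcal{X}}}
\DeclareMathOperator{\tr}{tr}

\title{A Least-Squares Proof for Optimal and Efficient\\ Online Exp-Concave Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online exp-concave optimization, Online Newton Step (ONS) attains $O(d\log T)$ regret but may need a Mahalanobis projection in every round. \citet{WZZ} proved that their variant LightONS keeps this regret while projecting rarely. \citet{BZZ} then removed the projections by normalizing the gradient. Both proofs must bound the linearized regret of an auxiliary iterate from above. We show that no such bound is needed. If the quadratic model of the loss stays at the point actually played, the problem becomes unconstrained least squares, and the quantity that earlier proofs control appears with a favorable sign. Completing one square then gives the regret bound of LightONS, with the same constants, for one Euclidean projection and $O(d^2)$ operations per round. The same square, with two short runtime estimates, also proves the theorem of Wang et al.\ for LightONS itself, for all of its parameters.
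\end{abstract}

\section{Introduction}

Exp-concavity is the curvature condition behind logarithmic regret in online regression and portfolio selection. For Online eXp-concave Optimization (OXO) in dimension $d$ over $T$ rounds, the Online Newton Step (ONS) of \citet{HAK} has regret $O(d\log T)$. Its Newton update costs $O(d^2)$ operations, but the result must then be projected onto the domain in a time-varying Mahalanobis norm. The cost of this projection led \citet{Koren} to ask for faster methods.

The main theorem of \citet{WZZ} says that most of these projections can be skipped. On the unit ball, their algorithm LightONS has the regret bound of ONS and runs in time $O(d^2T+d^\omega\sqrt{T\log T})$, where $\omega$ is the exponent of matrix multiplication. This paper gives a simpler proof. The theorem can be read as saying that these bounds are attainable, or that LightONS in particular attains them. We prove both statements from one lemma.

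\paragraph{Related work.}
Two lines of work are relevant. \emph{(i)} The first makes ONS cheaper. \citet{MG} replace projections by a barrier. \citet{WZZ} let an auxiliary iterate move in an enlarged ball and play its Euclidean projection, using the domain conversions of \citet{CO} and \citet{Cut}. The closest work, and the simplest proof of attainability that we know, is Normalized ONS \citep{BZZ}. It leaves the auxiliary iterate unconstrained and rescales the gradient. The guarantee of $O(d^2)$ time per round is theirs, and our contribution is a simpler route to it.

\emph{(ii)} The second line supplies our tools. Minimizing a sum of quadratic models built at the played points is Follow the Approximate Leader \citep{HAK}. The identity we use is the classical one of recursive least squares; see \citet{AW} and \citet{ZK}. Using a sign condition to analyze an unprojected second-order update goes back to the second-order perceptron \citep{CCG}. \citet{Sakaue} recently applied that idea to contextual recommendation, where scale invariance removes the constraint. Our observation is that Cutkosky's gradient correction already provides the sign that least squares needs, on any convex domain.

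\begin{table}[t]
\centering\small
\caption{Three proofs of the ONS regret bound at reduced cost. All use gradient correction, the curvature inequality and a log-determinant potential. Runtimes are for the unit ball.}
\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
\textbf{Proof} & \textbf{Further device to analyze} & \textbf{Total runtime}\\
\midrule
\citet{WZZ} & deferred Mahalanobis projections & $d^2T+d^\omega\sqrt{T\log T}$\\
\citet{BZZ} & gradient normalization & $d^2T$\\
\midrule
Theorem~\ref{thm:ls} (this paper) & none & $d^2T$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A proof without Mahalanobis projection or normalization.} Theorem~\ref{thm:ls} obtains the bounds of \citet{WZZ} from recursive least squares on corrected gradients. As Table~\ref{tab} shows, the device at the center of each earlier proof is removed, and none takes its place.
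\item \textbf{A short proof for LightONS itself.} Theorem~\ref{thm:light} is their Theorem~2, with arbitrary deferral coefficient, regularization and surrogate. Its proof needs no analysis of how numerical error affects the regret.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:prel} gives the setting and the bounds to be proved. Section~\ref{sec:ls} presents the least-squares argument, Section~\ref{sec:light} applies it to LightONS, and Section~\ref{sec:conc} concludes. The appendices contain complete proofs.

\section{Preliminaries}\label{sec:prel}

This section fixes the setting and recalls the two earlier approaches.

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_A^2=z^\top Az$, and $\B(R)=\{z:\|z\|\le R\}$. The Euclidean projection $\Pi_\X$ costs $\EP$ operations, and $\Pi^A$ denotes projection in the norm $\|\cdot\|_A$. Given $\epsilon>0$ and vectors $h_1,h_2,\dots$, we always put
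\[
A_0=\epsilon I,\qquad A_t=A_{t-1}+h_th_t^\top,\qquad v_t=A_t^{-1}h_t .
\]
These are maintained in $O(d^2)$ time per round by the Sherman--Morrison formula:
\begin{equation}\label{eq:sm}
m_t=1+h_t^\top A_{t-1}^{-1}h_t,\qquad v_t=A_{t-1}^{-1}h_t/m_t,\qquad A_t^{-1}=A_{t-1}^{-1}-m_tv_tv_t^\top .
\end{equation}
A positive-definite $d\times d$ linear system can be solved in $O(d^\omega)$ operations \citep{BH}.

\subsection{Problem Setting}

In round $t$ the learner plays $x_t\in\X$ and receives $g_t=\nabla f_t(x_t)$. Its regret against $u\in\X$ is $\Reg_T(u)=\sum_{t=1}^T(f_t(x_t)-f_t(u))$. The assumptions are those of \citet{WZZ}.

\begin{assumption}[domain]\label{a:dom}
The set $\X\subseteq\mathbb{R}^d$ is nonempty, compact, convex and contained in $\B(R)$, where $R=D/2$.
\end{assumption}

\begin{assumption}[gradients]\label{a:grad}
Each $f_t$ is differentiable, with $\|\nabla f_t\|\le G$ on $\X$.
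\end{assumption}

\begin{assumption}[exp-concavity]\label{a:exp}
Each $e^{-\alpha f_t}$ is concave on $\X$, where $\alpha>0$.
\end{assumption}

Let $\gamma_0=\frac12\min\{\frac1{DG},\alpha\}$. We write the curvature inequality of \citet{HAK} as a difference of squares. A proof is included in Appendix~\ref{app:curv}.

\begin{lemma}\label{lem:curv}
Under Assumptions~\ref{a:dom}--\ref{a:exp}, let $0<\gamma\le\gamma_0$ and $u\in\X$. Then
\[
2\gamma\big(f_t(x_t)-f_t(u)\big)\le 1-r^2
\qquad\text{whenever}\qquad
-\tfrac12\le r\le 1+\gamma g_t^\top(u-x_t).
\]
\end{lemma}

\subsection{Important Progress}

\paragraph{LightONS.}
Algorithm~\ref{alg:light} is Algorithm~3 of \citet{WZZ}.\footnote{They set $x_1=0$, which equals $\Pi_\X[y_1]$ whenever it is a feasible play.} It accepts any surrogate gradient that meets the next condition. In their notation, $h_t=c_f\nabla g_t(y_t)$ and $c=c_fc_g$.

\begin{condition}\label{cond}
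For some $c\ge1$, we have $\|h_t\|\le c\|g_t\|$ and $g_t^\top(x_t-u)\le h_t^\top(y_t-u)$ for all $u\in\X$.
\end{condition}

\begin{algorithm}[t]
\caption{LightONS \citep{WZZ}}\label{alg:light}
\begin{algorithmic}[1]
\REQUIRE $\epsilon>0$ and $k>1$.
\STATE Set $y_1=0$ and $\gamma'=\min\{\gamma_0,\frac{1}{(k+1)cGR}\}$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t=\Pi_\X[y_t]$, receive $g_t$, and form $h_t$ satisfying Condition~\ref{cond}.
\STATE $\hat y_{t+1}=y_t-\frac1{\gamma'}A_t^{-1}h_t$.
\STATE $y_{t+1}=\hat y_{t+1}$ if $\|\hat y_{t+1}\|\le kR$, and $y_{t+1}=\Pi^{A_t}_{\B(R)}[\hat y_{t+1}]$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Their Theorem~2 states that, if each $h_t$ costs $O(\EP+d)$ operations, then for all $u\in\X$,
\begin{subequations}\label{eq:target}
\begin{align}
\Reg_T(u)&\le\frac{d}{2\gamma'}\log\Big(1+\frac{c^2G^2T}{d\epsilon}\Big)+\frac{\gamma'\epsilon D^2}{8},\label{eq:reg}\\
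\mathrm{Runtime}&\le O\Big((\EP+d^2)T+(k-1)^{-1}d^{\omega+1/2}\sqrt{T/\epsilon}\,\log T\Big).\label{eq:time}
\end{align}
\end{subequations}
As in their proof, \eqref{eq:time} suppresses $D,G,c,\gamma'$, and also $1/\epsilon$ inside the logarithm.

\paragraph{Normalized ONS.}
\citet{BZZ} take $h_t$ to be the corrected gradient of \citet{Cut} and split
\[
h_t^\top(y_t-u)=h_t^\top(x_t-u)+\sigma_t,\qquad \sigma_t=h_t^\top(y_t-x_t)\ge0 .
\]
The ONS analysis needs an upper bound on the left side, and an unconstrained $y_t$ gives no immediate bound on the gap $\sigma_t$. LightONS bounds the gap by confining $y_t$ to a ball. Normalized ONS divides $h_t$ by $1+\sigma_t/(DG)$, and proves that the new linearized regret lies between $g_t^\top(x_t-u)$ and $DG$.

\section{Our Proof: Unconstrained Least Squares}\label{sec:ls}

Must the gap be controlled at all? Section~\ref{sec:square} gives an inequality that asks only for a lower bound on a residual. Section~\ref{sec:alg} shows that this lower bound is exactly $\sigma_t\ge0$.

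\subsection{Completing the Square}\label{sec:square}

Let $\gamma>0$, and let $r_t$ be an affine function on $\mathbb{R}^d$ with gradient $\gamma h_t$. The recursive least-squares step for the residual $r_t$ is
\begin{equation}\label{eq:step}
\hat y_{t+1}=y_t-\frac{r_t(y_t)}{\gamma}A_t^{-1}h_t .
\end{equation}
It completes a square: for every $u\in\mathbb{R}^d$,
\begin{equation}\label{eq:square}
\gamma^2\|u-y_t\|_{A_{t-1}}^2+r_t(u)^2
=\gamma^2\|u-\hat y_{t+1}\|_{A_t}^2+r_t(y_t)^2\,\frac{\det A_{t-1}}{\det A_t}.
\end{equation}
In view of Lemma~\ref{lem:curv}, we want a \emph{lower} bound on $\sum_t r_t(u)^2$. A large residual $r_t(y_t)$ can therefore only help. Appendix~\ref{app:square} verifies \eqref{eq:square} and sums it to obtain the following lemma.

\begin{lemma}\label{lem:ls}
Fix $u\in\mathbb{R}^d$, let $y_1=0$, and define $\hat y_{t+1}$ by \eqref{eq:step}. Suppose that $r_t(y_t)\ge1$ and $\|u-y_{t+1}\|_{A_t}\le\|u-\hat y_{t+1}\|_{A_t}$ for all $t$. Then
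\[
\sum_{t=1}^T\big(1-r_t(u)^2\big)\le\gamma^2\epsilon\|u\|^2+d\log\Big(1+\frac1{d\epsilon}\sum_{t=1}^T\|h_t\|^2\Big).
\]
\end{lemma}

\subsection{Keeping the Model at the Played Point}\label{sec:alg}

We take $r_t(z)=1+\gamma h_t^\top(z-x_t)$, built at the played point $x_t$ rather than at $y_t$. Then $r_t(u)$ involves only points of $\X$, so Lemma~\ref{lem:curv} applies wherever $y_t$ lies. The gap appears only in $r_t(y_t)=1+\gamma\sigma_t\ge1$, which is what Lemma~\ref{lem:ls} asks for. With $y_{t+1}=\hat y_{t+1}$ we obtain Algorithm~\ref{alg:ls}, whose Line~4 is the correction of \citet{Cut}. Its guarantee is proved in Appendix~\ref{app:ls}.

\begin{algorithm}[t]
\caption{Least squares on corrected gradients}\label{alg:ls}
\begin{algorithmic}[1]
\REQUIRE $\epsilon>0$ and $0<\gamma\le\gamma_0$.
\STATE Set $y_1=0$.
\FOR{$t=1,\dots,T$}
\STATE Play $x_t=\Pi_\X[y_t]$, receive $g_t$, and put $n_t=y_t-x_t$.
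\STATE $h_t=g_t$ if $g_t^\top n_t\ge0$, and $h_t=g_t-\frac{g_t^\top n_t}{\|n_t\|^2}n_t$ otherwise.
\STATE $y_{t+1}=y_t-\big(\frac1\gamma+h_t^\top n_t\big)A_t^{-1}h_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ls}
Under Assumptions~\ref{a:dom}--\ref{a:exp}, for any $\epsilon>0$ and $0<\gamma\le\gamma_0$, Algorithm~\ref{alg:ls} uses $\EP+O(d^2)$ operations per round and satisfies, for all $u\in\X$,
\[
\Reg_T(u)\le\frac{d}{2\gamma}\log\Big(1+\frac1{d\epsilon}\sum_{t=1}^T\|g_t\|^2\Big)+\frac{\gamma\epsilon D^2}{8}.
\]
In particular, with $\gamma=\gamma'$ it attains \eqref{eq:reg} and \eqref{eq:time} for every $k>1$ and $c\ge1$.
\end{theorem}

\begin{remark}
Nothing is lost against Normalized ONS. \citet{BZZ} allow any $\gamma>0$ such that $\frac1\alpha\log(1+\alpha b)\le b-\frac\gamma2b^2$ on $(-1/\alpha,DG]$. In Algorithm~\ref{alg:ls}, the number $b=h_t^\top(x_t-u)$ lies in $[g_t^\top(x_t-u),DG]$ without rescaling. As in their argument, the tangent inequality for $e^{-\alpha f_t}$ then gives
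\[
f_t(x_t)-f_t(u)\le\tfrac1\alpha\log(1+\alpha b)\le b-\tfrac\gamma2b^2=\tfrac1{2\gamma}\big(1-r_t(u)^2\big).
\]
So Theorem~\ref{thm:ls} holds for all these $\gamma$ as well.
\end{remark}

\section{Recovering the Theorem for LightONS}\label{sec:light}

The Newton step of LightONS is the case $r_t(y_t)=1$ of \eqref{eq:step}, so Lemmas~\ref{lem:curv} and~\ref{lem:ls} also bound its regret. It remains to compute its projections and to count them.

\subsection{Computing the Projections}

Like \citet{WZZ}, we bisect on the multiplier of the ball constraint. They round the answer into the ball and track the resulting error, which adds a constant to the regret. We return the end of the bracket that lies \emph{outside} the ball. That point is an exact projection onto a slightly larger ball, so it costs no regret. It is an infeasible projection in the spirit of \citet{GK}. The proof is in Appendix~\ref{app:proj}.

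\begin{lemma}\label{lem:proj}
Let $\epsilon I\preceq A\preceq\Lambda I$, $\|y\|>R$ and $0<\zeta\le R$. With $\lceil\log_2\frac{\Lambda\|y\|^2}{\epsilon R\zeta}\rceil$ linear solves, bisection finds a point $p$ within distance $\zeta$ of $\Pi^A_{\B(R)}[y]$ such that
\begin{equation}\label{eq:proj}
R\le\|p\|\le R+\zeta,\qquad \|u-p\|_A\le\|u-y\|_A\quad\text{for all }u\in\B(R).
\end{equation}
The exact projection satisfies \eqref{eq:proj} too.
\end{lemma}

In round $t$ we use the tolerance $\zeta_t=R/(t(t+1))$, so that $\sum_t\zeta_t\le R$.

\subsection{Counting the Projections}

Each projection lowers the norm of the iterate by about $(k-1)R$ or more, and only Newton steps can raise it. The total length of these steps therefore bounds the number of projections. We bound that length with the potential $\tr A_t^{-1}$ of \citet{WZZ}, read off directly from \eqref{eq:sm}. No decomposition into the intervals between projections is needed. This completes their theorem, whose proof is in Appendix~\ref{app:light}.

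\begin{theorem}[Theorem~2 of \citealp{WZZ}]\label{thm:light}
Under Assumptions~\ref{a:dom}--\ref{a:exp}, let $\epsilon>0$ and $k>1$. Let each $h_t$ satisfy Condition~\ref{cond} and cost $O(\EP+d)$ operations. Whether its projections are exact or computed by Lemma~\ref{lem:proj} with tolerances $\zeta_t$, LightONS satisfies \eqref{eq:reg} and makes
\[
N\le\frac{2}{(k-1)D\gamma'}\sqrt{\frac{dT}{\epsilon}}
\]
Mahalanobis projections. When they are computed by Lemma~\ref{lem:proj}, its runtime satisfies \eqref{eq:time}.
\end{theorem}

\begin{remark}
The vector $h_t$ of Algorithm~\ref{alg:ls} meets Condition~\ref{cond} with $c=1$. With this choice, $k=2$ and $\epsilon=1+d\log T$, we get $\gamma'=\gamma_0$ and runtime $O((\EP+d^2)T+d^\omega\sqrt{T\log T})$. This is Corollary~1 of \citet{WZZ}.
\end{remark}

\section{Conclusion}\label{sec:conc}

Earlier proofs move the quadratic model of the loss to an auxiliary iterate, and then project or normalize to keep the model valid. If the model stays at the played point, it remains valid, and the displacement of the iterate enters the least-squares identity with a favorable sign. The same identity covers LightONS. We have not examined whether this simplification extends to the sketched and bandit variants of \citet{WZZ}.

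\appendix

\section{Proofs for Sections~\ref{sec:prel} and~\ref{sec:ls}}

This appendix is the entire proof that the bounds \eqref{eq:target} are attainable.

\subsection{Proof of Lemma~\ref{lem:curv}}\label{app:curv}

Put $s=\gamma g_t^\top(u-x_t)$, so $|s|\le\frac12$. Since $2\gamma\le\alpha$, the function $e^{-2\gamma f_t}=(e^{-\alpha f_t})^{2\gamma/\alpha}$ is concave. Its tangent inequality at $x_t$ reads $0<e^{2\gamma(f_t(x_t)-f_t(u))}\le1-2s$. Hence
\[
2\gamma\big(f_t(x_t)-f_t(u)\big)\le\log(1-2s)\le-2s-s^2=1-(1+s)^2\le1-r^2 .
\]
The second inequality is $\log(1+z)\le z-z^2/4$ on $(-1,1]$: the right side minus the left vanishes at $0$ and has derivative $\frac{z(1-z)}{2(1+z)}$. The last holds because $-(1+s)\le-\frac12\le r\le1+s$. \qed

\subsection{Proof of Lemma~\ref{lem:ls}}\label{app:square}

Put $w=\gamma(u-y_t)$ and $\rho=r_t(y_t)$. Then $r_t(u)=\rho+h_t^\top w$ and $\gamma(u-\hat y_{t+1})=w+\rho v_t$. Expanding,
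\[
\|w\|_{A_{t-1}}^2+(\rho+h_t^\top w)^2
=\|w\|_{A_t}^2+2\rho h_t^\top w+\rho^2
=\|w+\rho v_t\|_{A_t}^2+\rho^2q,
\]
where $q=1-h_t^\top v_t=\det(I-v_th_t^\top)=\det(A_t^{-1}A_{t-1})>0$. This is \eqref{eq:square}. Since $\rho^2q\ge q\ge1+\log q$,
\[
1-r_t(u)^2\le\gamma^2\|u-y_t\|_{A_{t-1}}^2-\gamma^2\|u-y_{t+1}\|_{A_t}^2+\log\frac{\det A_t}{\det A_{t-1}} .
\]
The right sides sum to at most $\gamma^2\epsilon\|u\|^2+\log\det(A_T/\epsilon)$. By the AM--GM inequality for the eigenvalues, $\det(A_T/\epsilon)^{1/d}\le\tr A_T/(d\epsilon)=1+\sum_t\|h_t\|^2/(d\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}\label{app:ls}

The vector $h_t$ is either $g_t$ or its component orthogonal to $n_t$. In both cases $\|h_t\|\le\|g_t\|$, $h_t^\top n_t\ge0$, and $h_t-g_t$ is a nonnegative multiple of $n_t$. Also $n_t^\top(u-x_t)\le0$, because $x_t$ is the Euclidean projection of $y_t$. Since $\gamma DG\le\frac12$, the function $r_t(z)=1+\gamma h_t^\top(z-x_t)$ therefore satisfies
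\[
r_t(y_t)\ge1,\qquad \tfrac12\le r_t(u)\le1+\gamma g_t^\top(u-x_t).
\]
Lemma~\ref{lem:curv} gives $2\gamma\,\Reg_T(u)\le\sum_t(1-r_t(u)^2)$. Line~5 is \eqref{eq:step} with $y_{t+1}=\hat y_{t+1}$, so Lemma~\ref{lem:ls} and $\|u\|\le D/2$ give the regret bound. The cost per round follows from \eqref{eq:sm}. \qed

\section{Proofs for Section~\ref{sec:light}}

This appendix is needed only for the statement about LightONS itself.

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

For $\mu\ge0$ let $p(\mu)=(A+\mu I)^{-1}Ay$, so that $A(y-p(\mu))=\mu p(\mu)$. If $p=p(\mu)$ and $\|u\|\le\|p\|$, then
\begin{equation}\label{eq:pyth}
\|y-u\|_A^2-\|y-p\|_A^2-\|p-u\|_A^2=2\mu\,p^\top(p-u)\ge0 .
\end{equation}
Thus $p$ is the $A$-projection of $y$ onto $\B(\|p\|)$, and it satisfies the second part of \eqref{eq:proj} whenever $\|p\|\ge R$.

In an eigenbasis of $A$, the point $p(\mu)$ is obtained by multiplying the coordinates of $y$ by $\lambda_i/(\lambda_i+\mu)$. These factors are at most $\Lambda/\mu$ and are $(1/\epsilon)$-Lipschitz in $\mu$. So the bracket $[a,b]=[0,\Lambda\|y\|/R]$ satisfies $\|p(a)\|\ge R\ge\|p(b)\|$, and $p(\cdot)$ is $(\|y\|/\epsilon)$-Lipschitz.

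Bisect while preserving these two inequalities, and return $p(a)$. After the stated number of steps, $b-a\le\epsilon\zeta/\|y\|$. By continuity some $\mu^*\in[a,b]$ has $\|p(\mu^*)\|=R$, and by \eqref{eq:pyth} this point is the exact projection. Finally $\|p(a)-p(\mu^*)\|\le\zeta$, which also gives $\|p(a)\|\le R+\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:light}}\label{app:light}

\paragraph{Regret.}
By Line~5 of Algorithm~\ref{alg:light} and \eqref{eq:proj}, we always have $\|y_t\|\le(k+1)R$ and $\|u-y_{t+1}\|_{A_t}\le\|u-\hat y_{t+1}\|_{A_t}$. Put $r_t(z)=1+\gamma'h_t^\top(z-y_t)$. Then $r_t(y_t)=1$, so Line~4 is \eqref{eq:step} with $\gamma=\gamma'$. Condition~\ref{cond} and $\gamma'cGR\le\frac1{k+1}$ give
\[
-\frac12\le1-\frac{k+2}{k+1}\le r_t(u)\le1+\gamma'g_t^\top(u-x_t).
\]
Lemmas~\ref{lem:curv} and~\ref{lem:ls}, with $\|h_t\|\le cG$, now yield \eqref{eq:reg}.

\paragraph{Number of projections.}
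Taking traces in \eqref{eq:sm} and using $m_t\ge1$ gives $\sum_t\|v_t\|^2\le\tr A_0^{-1}=d/\epsilon$. In round $t$, the Newton step raises the norm of the iterate by at most $\|v_t\|/\gamma'$. A projection lowers it by at least $(k-1)R-\zeta_t$. The norm starts at $0$, and it is at least $R$ just after the last projection. So if $N\ge1$,
\[
R\le\frac1{\gamma'}\sum_{t=1}^T\|v_t\|-N(k-1)R+\sum_{t=1}^T\zeta_t
\le\frac1{\gamma'}\sqrt{\frac{dT}{\epsilon}}-N(k-1)R+R,
\]
by the Cauchy--Schwarz inequality. This is the bound on $N$.

\paragraph{Runtime.}
Apart from Mahalanobis projections, a round costs $O(\EP+d^2)$ by \eqref{eq:sm}. In Lemma~\ref{lem:proj} we may take $\Lambda=\epsilon+c^2G^2T$, and $\|\hat y_{t+1}\|\le(k+1)R+cG/(\gamma'\epsilon)$. Each projection therefore needs at most
\[
\bigg\lceil\log_2\bigg(T(T+1)\Big(1+\frac{c^2G^2T}{\epsilon}\Big)\Big(k+1+\frac{cG}{\gamma'\epsilon R}\Big)^2\bigg)\bigg\rceil=O(\log T)
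\]
linear solves, where we used $k+1\le1/(\gamma'cGR)$. The total runtime is $O((\EP+d^2)T+Nd^\omega\log T)$, which is \eqref{eq:time}. \qed

\end{document}
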